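# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE CONTRAST ESTIMATOR OF AN ERGODIC MCKEAN-VLASOV EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary one-dimensional McKean-Vlasov process is observed on $[0,2T]$. Genon-Catalot and Larédo estimate its drift parameters by inserting a kernel estimator of the invariant density, built on $[0,T]$, into the likelihood on $[T,2T]$. They show that the resulting estimator is consistent and asymptotically Gaussian. We give a short, self-contained proof of this theorem. Young's convolution inequality shows that the kernel estimator and the occupation measure approach the invariant law in weighted total variation. A single random variable then bounds the errors in the contrast, path by path and uniformly in the parameter. No mixing or spectral gap result is used, and the bandwidth condition $\sqrt T h_T\to0$ is relaxed to $\sqrt T h_T^2\to0$.

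*MSC2020 subject classifications:* 60J60, 62F12, 62M05.

*Keywords and phrases:* McKean-Vlasov equation, Occupation measure, Poisson equation, Approximate likelihood, Long time asymptotics.

## 1. INTRODUCTION

McKean-Vlasov equations describe a typical particle in a large system with mean-field interaction ([12], [17]). Their drift can be estimated from many particles (see *e.g.* [9], [4]) or from the limiting process (see *e.g.* [16], [6], [15]). We are concerned with the second situation, for the equation

$$dX_t=-b(\alpha,X_t)\,dt-\int\Phi(\beta,X_t-y)\,\mathcal L(X_t)(dy)\,dt+\sigma\,dB_t. \tag{1}$$

Here $B$ is an $(\mathcal F_t)$-Brownian motion, $\sigma>0$, and $\theta=(\alpha,\beta)\in\Theta\subset\mathbb R^d\times\mathbb R^{d'}$ is unknown.

In the stationary regime the drift involves the invariant density $\pi$, which has no closed form. Genon-Catalot and Larédo [7] replace $\pi$ by a kernel estimator. Their main result is the consistency and asymptotic normality of the resulting maximum contrast estimator (MCE): see Theorem 3 and Proposition 7 of [7]. Our numbering and comparisons refer to the HAL preprint of that paper.

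Theirs is the only proof we know. It solves Poisson equations by means of a $\rho$-mixing criterion from [5]. It then carries out two long series of multiple integral estimates, one for the variance of the kernel estimator ([7, Theorem 1]) and one for a term coupling the two halves of the path ([7, Lemma 2]). Five types of error term are bounded separately ([7, Lemma 1]).

We replace these steps by one inequality for the occupation measure $\mu_T=T^{-1}\int_0^T\delta_{X_t}\,dt$:

$$\|\mu_T(f)-\pi(f)\|_{\mathbb L^2(\mathbb P)}\le \frac{\mathrm{const}}{\sqrt T}\int|f(x)|\sqrt{\pi(x)}\,dx .$$

It follows in a few lines from Young's convolution inequality. The right-hand side is an $\mathbb L^1$ norm, so it stays bounded when $f$ is a kernel whose bandwidth tends to $0$. We thus control the kernel estimator, and $\mu_T$ itself, in weighted total variation. Such a bound holds for all test functions at once, including those that depend on the path. The coupling term is then bounded by a product of two small norms.

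Several ingredients are borrowed.

- Martingale approximation through a Poisson equation goes back to [8] and [2], and is used in [7].
- Inequality (4) below is a variant of [7, (39)-(40)] that keeps the Gaussian factor. The bounds we draw from it are of weighted Hardy type (see [13]).
- The rate $\sqrt T$ for density estimation from a continuous path is classical ([3], [10], [18]). In [1], sup-norm bounds for the occupation density are also reached through a kernel estimator.
- Removing the stochastic integral from a scalar contrast by Itô's formula is an old device (see [11], [10]).
- Linearizing a plug-in score with a quadratic remainder is standard in semiparametric statistics ([14]).

Apart from elementary analysis and Itô calculus, the only result we use without proof is the central limit theorem for stochastic integrals.

Section 2 gives the assumptions and the inequality above. Section 3 states the estimation results, and Section 4 the pathwise lemma behind them. Section 5 concludes, and Section 6 is an appendix on limit theorems. The proofs are in Sections 7, 8 and 9.

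## 2. ASSUMPTIONS AND PRELIMINARIES

Let $\theta_0=(\alpha_0,\beta_0)\in\Theta$ be the true value, and set $V(\alpha,x)=\int_0^xb(\alpha,y)dy$ and $W(\beta,x)=\int_0^x\Phi(\beta,y)dy$. We identify a density with its measure and write $\rho(f)=\int f\,d\rho$. The symbol $\nabla$ denotes differentiation in $\theta$, and a prime denotes differentiation in space.

Throughout, $T\ge1$ and the bandwidth $h$ lies in $(0,1]$. Constants hidden in $\lesssim$ are deterministic and do not depend on $T,h,x,\theta$ or on the test function $f$. The constant $c>0$ may change from line to line.

- **[A1]** $W(\beta_0,\cdot)$ is even, $V''(\alpha_0,\cdot)\ge\kappa_1\ge0$, $W''(\beta_0,\cdot)\ge\kappa_2\ge0$, and $\kappa=\kappa_1+\kappa_2>0$. The process $X$ is a stationary solution of (1). Its marginal law has a finite mean and a density satisfying
$$\pi=Z^{-1}e^{-2U/\sigma^2},\qquad U=V(\alpha_0,\cdot)+W(\beta_0,\cdot)\star\pi. \tag{2}$$
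- **[A2]** For $i\le1$, $j\le2$ and $\theta$ in an open set containing $\Theta$, the derivatives $\partial_x^i\nabla^jb$ and $\partial_x^i\nabla^j\Phi$ exist and are jointly continuous. They are bounded by a constant times $w(x)=(1+|x|)^\ell$, for some $\ell\ge1$.

Freeze the law at its true value and put $S_\theta=-b(\alpha,\cdot)-\Phi(\beta,\cdot)\star\pi$ and $S=S_{\theta_0}$. Then

$$dX_t=S(X_t)\,dt+\sigma\,dB_t. \tag{3}$$

Define also

$$C(\theta)=\tfrac12\,\pi\big((S_\theta-S)^2\big),\qquad \varphi=-\nabla S_{\theta_0}=\begin{pmatrix}\nabla_\alpha b(\alpha_0,\cdot)\\ \nabla_\beta\Phi(\beta_0,\cdot)\star\pi\end{pmatrix}.$$

- **[A3]** $\Theta$ is compact and $\theta_0$ is an interior point.
- **[A4]** On $\Theta$, the function $C$ vanishes only at $\theta_0$.
- **[A5]** The components of $\varphi$ are linearly independent functions.

These assumptions follow respectively from [H4], [S1], [S0], [S4] and [S5] of [7]. In particular, [A1] covers both cases of [H4]: a uniformly convex $V$, and $V\equiv0$ with the centered invariant law.

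Convexity is used only through the next statement. Set

$$r=\sqrt\pi,\qquad k(u)=\exp\big(-\kappa u^2/(2\sigma^2)\big).$$

**Proposition 1.** *Assume [A1]-[A2]. Then $S$ is $C^1$, $|S|+|S'|\lesssim w$, and $\frac{\sigma^2}2\pi'=S\pi$. The function $S$ has a unique zero $m$, and*

$$r(y)\le k(y-x)\,r(x)\quad\text{whenever $x$ lies between $m$ and $y$.} \tag{4}$$

*Moreover, $r(x)+\pi(x)+|\pi''(x)|\lesssim e^{-cx^2}$.*

The generator of (3) is $Lg=\frac{\sigma^2}2g''+Sg'=\frac{\sigma^2}{2\pi}(\pi g')'$. For $f$ continuous with polynomial growth, let $f_c=f-\pi(f)$. Define $g_f$ by $g_f(m)=0$ and

$$g_f'(x)=\frac2{\sigma^2\pi(x)}\int_x^{\infty}f_c(y)\pi(y)\,dy=-\frac2{\sigma^2\pi(x)}\int_{-\infty}^xf_c(y)\pi(y)\,dy. \tag{5}$$

Then $g_f$ is $C^2$ and $Lg_f=-f_c$. This is the Poisson equation of [7]. (The explicit formula [7, (21)] has the opposite sign, which does not affect the covariances.)

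The occupation measures of the two halves of the path are

$$\mu_T=\frac1T\int_0^T\delta_{X_t}\,dt,\qquad\nu_T=\frac1T\int_T^{2T}\delta_{X_t}\,dt .$$

By stationarity they have the same law.

**Proposition 2.** *Assume [A1]-[A2]. For every continuous $f$ with polynomial growth,*

$$\|g_f\|_{\mathbb L^2(\pi)}+\|g_f'\|_{\mathbb L^2(\pi)}\lesssim\int|f|\,r\,dx, \tag{6}$$

$$(\mu_T-\pi)(f)=\frac\sigma T\int_0^Tg_f'(X_t)\,dB_t+\frac{g_f(X_0)-g_f(X_T)}T, \tag{7}$$

$$\|(\mu_T-\pi)(f)\|_{\mathbb L^2(\mathbb P)}\lesssim\frac1{\sqrt T}\int|f|\,r\,dx. \tag{8}$$

## 3. ESTIMATION RESULTS

### 3.1. Nonparametric estimator of the invariant density

Let $K$ be a continuous even probability density supported in $[-A,A]$, and let $K_h=h^{-1}K(\cdot/h)$. The kernel estimator is

$$\hat\pi_T(x)=K_h\star\mu_T(x)=\frac1T\int_0^TK_h(X_t-x)\,dt .$$

For a signed measure $\rho$ we use the weighted total variation norm

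$$\|\rho\|_*=\sup\{|\rho(f)|:\ f\text{ continuous},\ |f|\le w^2\}.$$

The supremum can be restricted to a fixed countable family, so the random norms below are measurable.

**Theorem 1.** *Assume [A1]-[A2].*

*(i) For all $x$,*

$$|\mathbb E\hat\pi_T(x)-\pi(x)|\lesssim h^2e^{-cx^2},\qquad \operatorname{Var}\hat\pi_T(x)\lesssim T^{-1}e^{-cx^2}.$$

*(ii) We have*

$$\mathbb E\|\hat\pi_T-\pi\|_*^2\lesssim T^{-1}+h^4,\qquad \mathbb E\|\mu_T-\pi\|_*^2=\mathbb E\|\nu_T-\pi\|_*^2\lesssim T^{-1}.$$

*(iii) If $\psi$ is $C^1$ and $\psi,\psi'$ have polynomial growth, then*

$$\sqrt T\,(\hat\pi_T-\mathbb E\hat\pi_T)(\psi)=\frac\sigma{\sqrt T}\int_0^Tg_\psi'(X_t)\,dB_t+O_P(T^{-1/2}+h).$$

By integration, (i) gives the weighted bounds of order $h^4$ and $T^{-1}$ in [7, Theorem 1]. Part (iii) is [7, Theorem 2], with $h$ in place of $\sqrt Th$ in the remainder.

### 3.2. Maximum contrast estimator

From now on $h=h_T\to0$. Put $\hat S_\theta=-b(\alpha,\cdot)-\Phi(\beta,\cdot)\star\hat\pi_T$. The contrast of [7] is

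$$\Lambda_T(\theta)=\frac1{\sigma^2}\left(\int_T^{2T}\hat S_\theta(X_t)\,dX_t-\frac12\int_T^{2T}\hat S_\theta^2(X_t)\,dt\right). \tag{9}$$

We take its continuous version in $\theta$, which is given by (13) below and is $C^2$. The MCE $\hat\theta_T$ is any measurable maximizer of $\Lambda_T$ over $\Theta$.

To describe the limit, set

$$\Psi(y)=\int\varphi(x)\,\Phi(\beta_0,x-y)\,\pi(x)\,dx,$$

define $g_\Psi$ componentwise by (5), and let

$$\mathcal I=\pi(\varphi\varphi^\top),\qquad\mathcal H=\pi\big(g_\Psi'\,(g_\Psi')^\top\big),\qquad\Sigma=\sigma^2(\mathcal I+\mathcal H).$$

These are the matrices (25), (29) and (30) of [7] at $\theta_0$. Finally, let

$$N_T=\frac\sigma{\sqrt T}\left(\int_0^Tg_\Psi'(X_t)\,dB_t+\int_T^{2T}\varphi(X_t)\,dB_t\right).$$

**Proposition 3.** *Assume [A1]-[A2]. Then $C$ is $C^2$, $\nabla^2C(\theta_0)=\mathcal I$, and both*

$$\sup_{\theta\in\Theta}\Big|\frac{\sigma^2}T\big(\Lambda_T(\theta)-\Lambda_T(\theta_0)\big)+C(\theta)\Big|\quad\text{and}\quad\sup_{\theta\in\Theta}\Big|\frac{\sigma^2}T\nabla^2\Lambda_T(\theta)+\nabla^2C(\theta)\Big|$$

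*are $O_P(T^{-1/2}+h_T^2)$.*

**Theorem 2.** *Assume [A1]-[A2]. Then $N_T\to_{\mathcal L}\mathcal N(0,\Sigma)$, and*

$$\frac{\sigma^2}{\sqrt T}\nabla\Lambda_T(\theta_0)=-N_T+O_P\big(T^{-1/2}+\sqrt T\,h_T^2\big).$$

**Theorem 3.** *Assume [A1]-[A5]. Then $\hat\theta_T$ is consistent. If moreover $\sqrt T\,h_T^2\to0$, then*

$$\sqrt T(\hat\theta_T-\theta_0)=-\mathcal I^{-1}N_T+o_P(1)\ \to_{\mathcal L}\ \mathcal N_{d+d'}\big(0,\ \mathcal I^{-1}\Sigma\,\mathcal I^{-1}\big).$$

Theorems 2 and 3 contain Theorem 3 and Proposition 7 of [7], which are obtained there under $\sqrt T\,h_T\to0$.

## 4. MAIN LEMMA

The errors in the contrast are measured by the single variable

$$\varepsilon_T=\|\hat\pi_T-\pi\|_*+\|\nu_T-\pi\|_*+\frac{w^2(X_T)+w^2(X_{2T})}T .$$

By Theorem 1(ii) and stationarity,

$$\varepsilon_T=O_P(T^{-1/2}+h_T^2). \tag{10}$$

Write $\Delta_\theta=\hat S_\theta-S_\theta=-\Phi(\beta,\cdot)\star(\hat\pi_T-\pi)$. For $f\in C^1$, define path by path the linear functional

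$$M_T(f)=\frac1T\int_{X_T}^{X_{2T}}f(x)\,dx-\nu_T\Big(\frac{\sigma^2}2f'+Sf\Big). \tag{11}$$

Itô's formula, applied to a primitive of $f$, gives

$$M_T(f)=\frac\sigma T\int_T^{2T}f(X_t)\,dB_t\quad\text{a.s.} \tag{12}$$

By conditioning on $\mathcal F_T$, this also holds for $\mathcal F_T$-measurable $f$, such as $\hat S_\theta$. Inserting (3) into (9) and completing the square, we get

$$\frac{\sigma^2}T\Lambda_T(\theta)=\frac12\nu_T(S^2)-C_T(\theta),\qquad C_T(\theta)=\frac12\nu_T\big((\hat S_\theta-S)^2\big)-M_T(\hat S_\theta). \tag{13}$$

For each path, the integrals defining $\hat S_\theta-\hat S_{\theta_0}$, $\nu_T$ and $M_T$ run over compact sets. By [A2], we may therefore differentiate (13) twice in $\theta$ under the integral signs.

**Lemma 1.** *Assume [A1]-[A2]. The following bounds hold on every path, simultaneously for all $f$ and all $\theta\in\Theta$.*

*(a) $|(\nu_T-\pi)(f)|\le\varepsilon_T$ if $f$ is continuous and $|f|\le w^2$.*

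*(b) $|\partial_x^i\nabla^j\Delta_\theta|\lesssim\varepsilon_T\,w$ for $i\le1$ and $j\le2$.*

*(c) $|M_T(f)|\lesssim\varepsilon_T$ if $f$ is $C^1$ and $|f|+|f'|\le w$.*

In particular, $f$ may depend on the whole path in (a) and (c).

## 5. CONCLUDING REMARKS

The proof rests on one analytic estimate, (6), and on one passage to the limit $h\to0$ at fixed $T$. The term that requires Lemma 2 of [7] is, up to the kernel bias, $(\nu_T-\pi)(\varphi\Delta_{\theta_0})$. By Lemma 1(a)-(b) it is at most a constant times $\varepsilon_T^2$. The same lemma gives the uniformity in $\theta$ needed to pass from the contrast to its maximizer, a step treated as standard in [7].

The argument is one-dimensional, like the theorem. Formulas (5) and (11) use primitives. In higher dimension the occupation measure is singular, so it cannot converge in total variation.

## 6. APPENDIX

**Central limit theorem** (see [10, Chap. 1]). For each $T$, let $(u_T(t))_{t\le2T}$ be a progressively measurable vector process with $\int_0^{2T}|u_T|^2dt<\infty$ a.s. If $\Gamma$ is a deterministic matrix, then

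$$\frac1T\int_0^{2T}u_Tu_T^\top\,dt\to_{\mathbb P}\Gamma\quad\Longrightarrow\quad\frac1{\sqrt T}\int_0^{2T}u_T\,dB_t\to_{\mathcal L}\mathcal N(0,\Gamma). \tag{14}$$

**Law of large numbers.** For every $f\in\mathbb L^1(\pi)$,

$$\mu_T(f)\to\pi(f)\quad\text{and}\quad\nu_T(f)\to\pi(f)\quad\text{in }\mathbb L^1(\mathbb P). \tag{15}$$

For continuous compactly supported $f$, this follows from (8). The general case follows by density, because stationarity gives $\mathbb E|(\mu_T-\pi)(f)|\le2\pi(|f|)$.

**Remark 1** (not used in the proofs). The convergence of the contrast is stated almost surely in [7, Proposition 5]. This also follows here, because $\varepsilon_T\to0$ a.s.

Indeed, for $n^2\le T\le(n+1)^2$,

$$\|\mu_T-\pi\|_*\le\|\mu_{n^2}-\pi\|_*+n^{-2}\int_{n^2}^{(n+1)^2}\big(w^2(X_t)+\pi(w^2)\big)dt .$$

The right-hand side has second moment $O(n^{-2})$, so it tends to $0$ a.s. The first two terms of $\varepsilon_T$ then vanish in the limit, since $\|\hat\pi_T-\pi\|_*\lesssim\|\mu_T-\pi\|_*+h_T^2$ and $\nu_T=2\mu_{2T}-\mu_T$. For the last term, the variables $\sup_{[n,n+1]}w^2(X_t)$ are identically distributed, and integrable by (3). Hence they are $o(n)$ a.s. by the Borel-Cantelli lemma.

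The proofs below thus give almost sure convergence to $0$ in Proposition 3, and strong consistency in Theorem 3.

## 7. PROOFS OF SECTION 2

**Proof of Proposition 1.** Let $\bar x$ be the mean of $\pi$. By [A1] and Jensen's inequality,

$$U(x)\ge b(\alpha_0,0)\,x+\frac{\kappa_1}2x^2+\frac{\kappa_2}2(x-\bar x)^2 .$$

By (2), $\pi$ therefore has moments of all orders. Using [A2] and $w(x-y)\le w(x)w(y)$, we may differentiate under the convolution. This gives $U'=-S$, $U''\ge\kappa$, $|S|+|S'|\lesssim w$ and $\frac{\sigma^2}2\pi'=S\pi$. In particular, $U'$ has a unique zero $m$.

If $x$ lies between $m$ and $y$, then $U'(x)(y-x)\ge0$, so

$$U(y)\ge U(x)+\frac\kappa2(y-x)^2 .$$

This is (4). Taking $x=m$ gives the Gaussian bound for $r$ and $\pi$. The bound for $\pi''=(2\sigma^{-2}S'+4\sigma^{-4}S^2)\pi$ follows. $\square$

**Proof of Proposition 2.** Write $g=g_f$, and let $\|\cdot\|_p$ be the norm of $\mathbb L^p(dx)$. In (5), use the first expression for $x\ge m$ and the second for $x\le m$. In both cases $x$ lies between $m$ and the integration variable $y$, so (4) gives $\pi(y)/r(x)\le k(x-y)r(y)$. Therefore

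$$|g'|\,r\le\frac2{\sigma^2}\,k\star(|f_c|\,r).$$

In $g(x)=\int_m^xg'(y)dy$, it is $y$ that lies between $m$ and $x$. Hence $r(x)\le k(x-y)r(y)$, and

$$|g|\,r\le k\star(|g'|\,r).$$

Young's inequality now yields

$$\|g'r\|_2\le\frac2{\sigma^2}\|k\|_2\,\|f_cr\|_1,\qquad\|gr\|_2\le\|k\|_1\,\|g'r\|_2 .$$

Since $|\pi(f)|\le\|r\|_\infty\|fr\|_1$ and $r$ is integrable, we have $\|f_cr\|_1\lesssim\|fr\|_1$. This proves (6).

Identity (7) is Itô's formula for $g(X_t)$. By the Itô isometry and stationarity, its right-hand side has $\mathbb L^2(\mathbb P)$ norm at most $\sigma T^{-1/2}\|g'r\|_2+2T^{-1}\|gr\|_2$. This proves (8). $\square$

## 8. PROOFS OF SECTION 3

### 8.1. Proofs of Section 3.1

**Proof of Theorem 1.** (i) We have $\mathbb E\hat\pi_T=K_h\star\pi$. As $K$ is even, Taylor's formula gives

$$|K_h\star\pi(x)-\pi(x)|\le\frac{h^2}2\int v^2K(v)\,dv\ \sup_{|u|\le A}|\pi''(x+u)| .$$

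Applying (8) to $f=K_h(\cdot-x)$ gives

$$\big(\operatorname{Var}\hat\pi_T(x)\big)^{1/2}\lesssim T^{-1/2}\,K_h\star r(x)\le T^{-1/2}\sup_{|u|\le A}r(x+u).$$

Both suprema are $\lesssim e^{-cx^2}$ by Proposition 1.

(ii) We have $\|\hat\pi_T-\pi\|_*\le\int w^2|\hat\pi_T-\pi|\,dx$. By Minkowski's inequality and (i),

$$\mathbb E\|K_h\star\mu_T-\pi\|_*^2\lesssim T^{-1}+h^4\qquad\text{for all }h\in(0,1].$$

This is the first bound. Now fix $T$. Since $\mu_T$ has compact support, $(K_{1/n}\star\mu_T)(f)\to\mu_T(f)$ for every continuous $f$. Hence

$$\|\mu_T-\pi\|_*\le\liminf_n\|K_{1/n}\star\mu_T-\pi\|_* ,$$

and Fatou's lemma gives the second bound.

(iii) We have

$$(\hat\pi_T-\mathbb E\hat\pi_T)(\psi)=(\mu_T-\pi)(\psi)+(\mu_T-\pi)(K_h\star\psi-\psi).$$

Apply (7) to the first term. Its boundary part is $O_P(1/T)$ by stationarity. The second term is $O_P(h/\sqrt T)$ by (8), because $|K_h\star\psi-\psi|(x)\le Ah\sup_{|u|\le A}|\psi'(x+u)|$. $\square$

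### 8.2. Proofs of Section 3.2

The pathwise bounds below are made on the event $\{\varepsilon_T\le1\}$, whose probability tends to $1$ by (10). On this event, [A2] and Lemma 1(b) give

$$|\partial_x^i\nabla^jS_\theta|+|\partial_x^i\nabla^j\hat S_\theta|\lesssim w\qquad(i\le1,\ j\le2,\ \theta\in\Theta). \tag{16}$$

**Proof of Proposition 3.** By dominated convergence, $C$ is $C^2$ and $\nabla^2C(\theta_0)=\pi(\varphi\varphi^\top)$. By (13),

$$C_T(\theta)-C(\theta)=\frac12(\nu_T-\pi)\big((\hat S_\theta-S)^2\big)+\frac12\pi\big(\Delta_\theta\,(\hat S_\theta+S_\theta-2S)\big)-M_T(\hat S_\theta).$$

Differentiate this identity $j\le2$ times. Using (16), bound the three terms by parts (a), (b) and (c) of Lemma 1 respectively. We obtain

$$\sup_\Theta|\nabla^j(C_T-C)|\lesssim\varepsilon_T,\qquad j=0,1,2 .$$

The result follows from (10), (13) and $C(\theta_0)=0$. $\square$

**Proof of Theorem 2.** Write $\Delta=\Delta_{\theta_0}$ and $\dot\Delta=\nabla\Delta_{\theta_0}$. Then $\hat S_{\theta_0}-S=\Delta$ and $\nabla\hat S_{\theta_0}=-\varphi+\dot\Delta$. Differentiating (13) gives

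$$\frac{\sigma^2}T\nabla\Lambda_T(\theta_0)=-M_T(\varphi)+\pi(\varphi\Delta)+R_T,$$

where

$$R_T=M_T(\dot\Delta)+(\nu_T-\pi)(\varphi\Delta)-\nu_T(\Delta\dot\Delta).$$

By Lemma 1(b),

$$|\dot\Delta|+|\dot\Delta'|\lesssim\varepsilon_Tw,\qquad|\varphi\Delta|\lesssim\varepsilon_Tw^2,\qquad|\Delta\dot\Delta|\lesssim\varepsilon_T^2w^2 .$$

Each term of $R_T$ is therefore $\lesssim\varepsilon_T^2$, by Lemma 1(c), by Lemma 1(a), and by $\nu_T(w^2)\le\pi(w^2)+1$ respectively. By (10), $\sqrt TR_T=O_P(T^{-1/2}+\sqrt Th_T^4)$.

By Fubini's theorem, $\pi(\varphi\Delta)=-(\hat\pi_T-\pi)(\Psi)$. By [A2], $\Psi$ is $C^1$ and $|\Psi|+|\Psi'|\lesssim w$. Theorem 1(iii) and the bias bound in Theorem 1(i) then give

$$\sqrt T\,\pi(\varphi\Delta)=-\frac\sigma{\sqrt T}\int_0^Tg_\Psi'(X_t)\,dB_t+O_P\big(T^{-1/2}+h_T+\sqrt Th_T^2\big).$$

Since $2h_T\le T^{-1/2}+\sqrt Th_T^2$, the stated expansion follows from (12) with $f=\varphi$.

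Finally, apply (14) with

$$u_T(t)=\sigma g_\Psi'(X_t)\mathbf 1_{t\le T}+\sigma\varphi(X_t)\mathbf 1_{t>T}.$$

By (6), $g'_\Psi\in\mathbb L^2(\pi)$, so (15) gives

$$\frac1T\int_0^{2T}u_Tu_T^\top\,dt=\sigma^2\mu_T\big(g_\Psi'(g_\Psi')^\top\big)+\sigma^2\nu_T(\varphi\varphi^\top)\to_{\mathbb P}\Sigma .$$

Hence $N_T\to_{\mathcal L}\mathcal N(0,\Sigma)$. $\square$

**Proof of Theorem 3.** Since $\Lambda_T(\hat\theta_T)\ge\Lambda_T(\theta_0)$, the value $C(\hat\theta_T)$ is at most the first supremum in Proposition 3. So it tends to $0$ in probability. By continuity, [A3] and [A4], $C$ is bounded away from $0$ outside each neighborhood of $\theta_0$. Thus $\hat\theta_T\to_{\mathbb P}\theta_0$.

With probability tending to $1$, $\hat\theta_T$ lies in an open ball centered at $\theta_0$ and contained in $\Theta$. On that event $\nabla\Lambda_T(\hat\theta_T)=0$, so

$$J_T\,\sqrt T(\hat\theta_T-\theta_0)=\frac{\sigma^2}{\sqrt T}\nabla\Lambda_T(\theta_0),\qquad J_T=-\frac{\sigma^2}T\int_0^1\nabla^2\Lambda_T\big(\theta_0+s(\hat\theta_T-\theta_0)\big)\,ds .$$

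Proposition 3 and consistency give $J_T\to_{\mathbb P}\mathcal I$. This matrix is invertible by [A5], because $\varphi$ is continuous and $\pi>0$. When $\sqrt Th_T^2\to0$, Theorem 2 and Slutsky's lemma complete the proof. $\square$

## 9. PROOFS OF SECTION 4

**Proof of Lemma 1.** Part (a) follows from the definition of $\|\nu_T-\pi\|_*$.

For (b), write

$$\partial_x^i\nabla^j\Delta_\theta(x)=-\int\partial_x^i\nabla^j\Phi(\beta,x-y)\,(\hat\pi_T-\pi)(y)\,dy .$$

As a function of $y$, the derivative of $\Phi$ is continuous and bounded by a constant times $w(x)w(y)\le w(x)w^2(y)$. So the integral is $\lesssim w(x)\|\hat\pi_T-\pi\|_*$ in absolute value.

For (c), Proposition 1 gives $\pi\big(\frac{\sigma^2}2f'+Sf\big)=\frac{\sigma^2}2\int(f\pi)'\,dx=0$. We may thus replace $\nu_T$ by $\nu_T-\pi$ in (11). Since $|\frac{\sigma^2}2f'+Sf|\lesssim w^2$, part (a) bounds that term by a constant times $\varepsilon_T$. The other term of (11) is at most $\varepsilon_T$ in absolute value, because $|\int_0^xf|\le|x|\,w(x)\le w^2(x)$. $\square$

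## REFERENCES

[1] Aeckerle-Willems, C. and Strauch, C. (2018). Concentration of scalar ergodic diffusions and some statistical implications. *arXiv:1807.11331*.

[2] Bhattacharya, R.N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* **60**, 185-201.

[3] Castellana, J.V. and Leadbetter, M.R. (1986). On smoothed probability density estimation for stationary processes. *Stoch. Proc. Appl.* **21**, 179-193.

[4] Della Maestra, L. and Hoffmann, M. (2023). The LAN property for McKean-Vlasov models in a mean-field regime. *Stoch. Proc. Appl.* **155**, 109-146.

[5] Genon-Catalot, V., Jeantheau, T. and Larédo, C. (2000). Stochastic volatility models as hidden Markov models and statistical applications. *Bernoulli* **6**, 1051-1079.

[6] Genon-Catalot, V. and Larédo, C. (2023). Inference for ergodic McKean-Vlasov stochastic differential equations with polynomial interactions. *Preprint hal-03618498*.

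[7] Genon-Catalot, V. and Larédo, C. (2024). Parametric inference for ergodic McKean-Vlasov stochastic differential equations. *Bernoulli* **30**, 1971-1997. Preprint version: hal-04071936v1 (2023).

[8] Gordin, M.I. and Lifšic, B.A. (1978). Central limit theorem for stationary Markov processes. *Dokl. Akad. Nauk SSSR* **239**, 766-767.

[9] Kasonga, R.A. (1990). Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* **50**, 865-875.

[10] Kutoyants, Y.A. (2004). *Statistical Inference for Ergodic Diffusion Processes*. Springer, London.

[11] Lánska, V. (1979). Minimum contrast estimation in diffusion processes. *J. Appl. Probab.* **16**, 65-75.

[12] McKean, H.P. (1966). A class of Markov processes associated with nonlinear parabolic equations. *Proc. Natl. Acad. Sci. U.S.A.* **56**, 1907-1911.

[13] Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* **44**, 31-38.

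[14] Newey, W.K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* **62**, 1349-1382.

[15] Pavliotis, G.A. and Zanoni, A. (2025). Linearization of ergodic McKean SDEs and applications. *Nonlinearity* **38**. arXiv:2501.13655.

[16] Sharrock, L., Kantas, N., Parpas, P. and Pavliotis, G.A. (2021). Parameter estimation for the McKean-Vlasov stochastic differential equation. *arXiv:2106.13751*.

[17] Sznitman, A.-S. (1991). Topics in propagation of chaos. *Lecture Notes in Math.* **1464**, 165-251. Springer, Berlin.

[18] van der Vaart, A. and van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions. *Ann. Probab.* **33**, 1422-1451.
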